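# The Statistical Price of Imposing Log-Concavity Coordinate by Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel density estimators are often constrained through finitely many linear inequalities on derivatives. In $d\ge2$ dimensions such inequalities cannot express log-concavity, and a natural substitute is to impose it one coordinate at a time. We determine what this costs for densities on the unit cube whose logarithm is Lipschitz with a fixed constant. Under coordinatewise log-concavity, the minimax squared Hellinger risk is of order $n^{-4/(d+4)}$ for $d\le4$, as under joint log-concavity, and of the slower order $n^{-3/(d+2)}$ for $d\ge5$. No fixed finite system of constant-coefficient linear differential inequalities implied by log-concavity improves on the latter rate. Log-concavity in each *pair* of coordinates, however, restores $n^{-4/(d+4)}$ in every dimension. This follows from a strengthening of the classical $L_2$ entropy bound for convex functions: uniformly bounded functions on the cube that are convex in each pair of coordinates have entropy of order $\epsilon^{-d/2}$. Finally, when the Lipschitz constant is known, projecting the logarithm of a boundary-corrected kernel estimator onto coordinatewise concave splines attains the coordinatewise minimax rate for $d\ne4$, and does so within a logarithmic factor for $d=4$.

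## 1 Introduction

For a smooth density $f=e^{-\varphi}$ of one variable, log-concavity is the linear inequality $\varphi''\ge0$. Du, Parmeter, and Racine (2022) exploit this by adjusting the logarithm of a kernel estimator, so that any finite list of linear inequalities in its derivatives can be enforced by quadratic programming. With several variables, log-concavity says that the Hessian of $\varphi$ is positive semidefinite, which is no longer such a list. Their bivariate experiment imposes the constraint in each dimension, which we read as $\partial_1^2\varphi\ge0$ and $\partial_2^2\varphi\ge0$. Its competitors impose joint log-concavity (Cule, Samworth, and Stewart 2010; Chen and Samworth 2013), so the two sides use different prior information. We ask how much that difference matters, and how much of the Hessian must be constrained to remove it.

For densities on $[0,1]^d$ whose logarithm has a fixed Lipschitz constant, we obtain the following orders for the minimax squared Hellinger risk. Only the last row is classical.

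| Constraint on $\varphi$ | $2\le d\le4$ | $d\ge5$ |
|---|---|---|
| Convex in each coordinate | $n^{-4/(d+4)}$ | $n^{-3/(d+2)}$ |
| The above, plus any fixed finite linear system of the form (2.1) | $n^{-4/(d+4)}$ | $n^{-3/(d+2)}$ |
| Convex in each pair of coordinates | $n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ |
| Jointly convex | $n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ |

The loss comes from creases. Suppose that $\varphi$ bends sharply across a hyperplane oblique to the axes. Every coordinate direction then sees a large curvature, and this can conceal many small bumps along the crease. A coordinate plane always contains a direction tangent to the crease, so pairwise convexity rules these bumps out. We show that pairwise convexity leaves no other source of excess complexity, even though its weakest constraints involve only two of the $d$ variables at a time.

The closest earlier results concern jointly convex functions. Bronshtein (1976) proves that bounded Lipschitz convex functions have entropy of order $\epsilon^{-d/2}$. Dryanov (2009), Guntuboyina and Sen (2013), and Gao and Wellner (2017) remove the Lipschitz condition in $L_p$, $p<\infty$, on intervals, cubes, and polytopes, respectively. In $L_2$ on the cube, we obtain the same order from pairwise convexity alone. In Lipschitz convex regression with $d\ge5$, least squares has worst-case risk $n^{-2/d}$ up to logarithms (Kur et al. 2024), and Kur and Putterman (2022) attain the minimax rate up to logarithms in time $n^{O(d)}$. Log-concave densities without bounds on the logarithm have different rates (Kim and Samworth 2016).

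Weaker forms of convexity have received less statistical attention. Ki and Guntuboyina (2025) remark on the neglect of coordinatewise concavity, and study the stronger notion of total concavity. Sadhanala et al. (2021) bound axis-parallel differences in $\ell_1$, without sign constraints, and also meet a transition at $d=4$ for second differences. Oberman (2013) approximates convexity numerically by finitely many directional constraints, and Senapati and Blanchet (2026) sparsify the constraints of convex regression. We know of no earlier sharp rate for the coordinatewise or pairwise classes.

Section 2 defines the classes and a constrained kernel estimator. Section 3 states the results, and Section 4 lists what remains open. All proofs are in Section 5.

## 2 Relaxations of Log-Concavity

Let $X_1,\dots,X_n$ be independent draws from a density $f=e^{-\varphi}$ on $I=[0,1]^d$, with $d\ge2$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(I)$. Fix $L>0$, and call $\varphi$ *$L$-Lipschitz* if $|\varphi(x)-\varphi(y)|\le L\sum_i|x_i-y_i|$. Constants $c$ and $C$, and those implied by $\asymp$, depend only on $d$, $L$, and the kernel.

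### 2.1 Constraint Classes

We call $\varphi$ *$k$-wise convex* if it is convex in any $k$ of its coordinates when the others are held fixed. Thus $k=1$ is coordinatewise convexity, $k=2$ is pairwise convexity, and $k=d$ is ordinary convexity. Define

$$\mathcal B_k=\{\varphi:\ \varphi\text{ is $k$-wise convex on }I,\ |\varphi|\le dL\},\qquad \mathcal C_k=\{\varphi\in\mathcal B_k:\ \varphi\text{ is $L$-Lipschitz}\}.$$

The bound $|\varphi|\le dL$ is automatic if $\varphi$ is $L$-Lipschitz and $\int e^{-\varphi}=1$, because $\varphi$ then vanishes somewhere.

For smooth $\varphi$, pairwise convexity consists of $\binom d2$ second-order cone constraints on the Hessian $D^2\varphi$. It is strictly weaker than convexity when $d\ge3$. For example, the matrix with diagonal entries $1$ and off-diagonal entries $-1$ satisfies these constraints, but has the eigenvalue $2-d$.

A *linear system* $\mathcal A$ of size $m$ is a list of inequalities

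$$\operatorname{tr}(A_lD^2\varphi)\ge0,\qquad l=1,\dots,m,\tag{2.1}$$

where the $A_l$ are nonzero positive semidefinite matrices. Every nontrivial constant-coefficient inequality $\sum_s\alpha_s\partial^s\varphi\ge0$ that holds for all smooth convex functions has this form. Indeed, derivatives of orders other than two can be prescribed freely at a point where the Hessian is positive definite. Let $\mathcal C_{\mathcal A}$ consist of the $L$-Lipschitz functions with $|\varphi|\le dL$ that satisfy (2.1) in the sense of distributions. The choice $A_i=e_ie_i^T$, $i\le d$, gives $\mathcal C_1$.

For a class $\mathcal C$, let $H(\epsilon,\mathcal C)$ be the logarithm of its $\epsilon$-covering number in $L_2(I)$. With $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, set

$$R_n(\mathcal C)=\inf_{\hat f}\ \sup\Big\{E\,d_H^2(\hat f,e^{-\varphi}):\ \varphi\in\mathcal C,\ \textstyle\int e^{-\varphi}=1\Big\}.$$

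### 2.2 A Constrained Kernel Estimator

**Assumption A1.**

i) The kernel $K$ is a bounded symmetric density supported in $[-1,1]$.

ii) The bandwidth is $h=2^{-J}$, where $J=\lceil(d+2)^{-1}\log_2n\rceil$ and $n\ge2$.

We start from the product form of the truncated kernel estimator used by Du, Parmeter, and Racine (2022),

$$\tilde f(x)=\frac1n\sum_{l=1}^nK_h(x,X_l),\qquad K_h(x,y)=\prod_{i=1}^d\frac{K((x_i-y_i)/h)}{\int_0^1K((x_i-t)/h)\,dt}.$$

Call a function *multi-affine* if it is affine in each coordinate. Let $\mathcal G$ be the set of coordinatewise convex, $L$-Lipschitz functions on $I$ that are multi-affine on each cube of the grid of mesh $h$. With $Y=-\log\max(\tilde f,e^{-dL}/2)$, define

$$\hat\varphi=\operatorname*{argmin}_{\psi\in\mathcal G}\|Y-\psi\|^2,\qquad \hat f=e^{-\hat\varphi}\Big/\int e^{-\hat\varphi}.\tag{2.2}$$

This is a quadratic program in the $O(n^{d/(d+2)})$ grid values of $\psi$. Along each grid line, second differences must be nonnegative and first differences must be at most $Lh$ in absolute value.

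Smoothing followed by projection is the scheme of Mammen et al. (2001). The estimator (2.2) differs from that of Du, Parmeter, and Racine (2022) in that it searches over splines, whereas they add kernels centered at the observations to $\log\tilde f$.

## 3 Theoretical Properties

### 3.1 Entropy of the Constraint Classes

**Theorem 1** (Entropy). *Let $d\ge2$. As $\epsilon\to0$,*

*i) $H(\epsilon,\mathcal C_1)\asymp H(\epsilon,\mathcal B_1)\asymp\epsilon^{-\max\{d/2,\ 2(d-1)/3\}}$;*

*ii) $H(\epsilon,\mathcal C_k)\asymp H(\epsilon,\mathcal B_k)\asymp\epsilon^{-d/2}$ for $2\le k\le d$.*

The two exponents in part i) coincide at $d=4$, and there is no logarithmic factor even there. Part ii) rests on a sampling property (Lemma 2). The values of a Lipschitz, pairwise convex function on the *lines* of a grid of mesh $r$ determine it to within $O(r^2)$ in $L_2$. The entropy problem thereby becomes univariate.

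### 3.2 Minimax Rates

**Theorem 2** (Minimax rates). *Let $d\ge2$. As $n\to\infty$,*

*i) $R_n(\mathcal C_1)$ and $R_n(\mathcal B_1)$ are of exact order $n^{-4/(d+4)}$ if $d\le4$, and $n^{-3/(d+2)}$ if $d\ge5$;*

*ii) $R_n(\mathcal C_k)\asymp R_n(\mathcal B_k)\asymp n^{-4/(d+4)}$ for $2\le k\le d$.*

Some restriction on the size of $\varphi$ is needed when $k<d$. Let $\bar x$ be the mean of the coordinates of $x$, and let $u$ be any smooth function. Then $u(\bar x)+M\sum_i(x_i-\bar x)^2$ is $k$-wise convex for large $M$. Without a bound, the class therefore allows an arbitrary smooth profile along the diagonal.

### 3.3 Finite Systems of Linear Inequalities

One might hope to close the gap in Theorem 2 i) by adding a few more inequalities, for example along diagonals. The next result rules this out.

**Theorem 3** (Linear systems). *Let $d\ge2$, and let $n$ exceed a constant depending on $d$ and $L$.*

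*i) Every linear system $\mathcal A$ of size $m$ satisfies*

$$R_n(\mathcal C_{\mathcal A})\ge c\big\{n^{-4/(d+4)}+(nm^{d-1})^{-3/(d+2)}\big\}.$$

*ii) There is a linear system $\mathcal A_n$ of size at most $Cn^{2/\{3(d+4)\}}$ with $R_n(\mathcal C_{\mathcal A_n})\le Cn^{-4/(d+4)}$.*

Let $d\ge5$. By part i) and Theorem 2, every fixed system that contains the coordinate inequalities has exactly the rate $n^{-3/(d+2)}$. To reach the log-concave rate, the size of the system must grow at least as fast as $n^{(d-4)/\{3(d-1)(d+4)\}}$. Part ii) shows that a small power of $n$ also suffices, although the two exponents do not match.

### 3.4 Rate of the Constrained Kernel Estimator

**Theorem 4** (Kernel estimator). *Under Assumption A1, uniformly over densities $f=e^{-\varphi}$ with $\varphi\in\mathcal C_1$, the estimator (2.2) satisfies*

$$E\,d_H^2(\hat f,f)\le C\begin{cases}n^{-4/(d+4)},&d=2,3,\\ n^{-1/2}\log n,&d=4,\\ n^{-3/(d+2)},&d\ge5.\end{cases}$$

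For $d\ne4$, the estimator is thus minimax rate optimal for the constraint that it imposes. The projection is essential. The unconstrained $\tilde f$ has integrated variance of order $(nh^d)^{-1}$, and a crease gives it integrated squared bias of order $h^3$, so its worst-case mean integrated squared error is at best of order $n^{-3/(d+3)}$. For $d\ge5$, the rate in Theorem 4 is also faster than the $n^{-2/d}$ of least squares in Lipschitz convex regression, even though far fewer constraints are imposed. By Lemma 1, $\hat\varphi$ can be made infinitely differentiable without losing the constraint or the rate.

## 4 Conclusion

For densities on a cube with a uniformly Lipschitz logarithm, imposing log-concavity coordinate by coordinate costs nothing in rate up to dimension four. From dimension five onward it costs a power of $n$, which no fixed linear system recovers. Constraining coordinates two at a time recovers all of it.

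Three questions remain open. The first is the exact number of inequalities needed in Theorem 3. The second is whether the logarithm in Theorem 4 can be removed. The third is computational: our upper bounds for the pairwise class and for $\mathcal A_n$ use exponentially large nets, and we do not give a practical estimator that attains them when $d\ge5$.

## 5 Technical Appendix

### 5.1 Preliminaries

For a cube or interval $Q$, let $r_Q$ be its side and $tQ$ its concentric dilate by the factor $t$. Let $\mathcal D_j$ be the set of closed dyadic subcubes of $I$ of side $2^{-j}$. A *tree* is a finite set of dyadic cubes that contains the parent of each member other than $I$. Let $\mathcal S_k$ be the set of smooth, $k$-wise convex, $1$-Lipschitz functions on $3I$ that are bounded by $1$ in absolute value.

Write $f_\varphi=e^{-\varphi}/\int e^{-\varphi}$, and let KL denote the Kullback–Leibler divergence. If $\varphi$ and $\psi$ have oscillation at most $2dL$, then

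$$d_H^2(f_\varphi,f_\psi)\asymp \mathrm{KL}(f_\varphi,f_\psi)\asymp\min_{t\in\mathbb R}\|\varphi-\psi-t\|^2.\tag{5.1}$$

Indeed, the densities are bounded above and below, so both divergences are comparable to $\|\log f_\varphi-\log f_\psi\|^2$. Moreover, $\varphi\mapsto\log\int e^{-\varphi}$ is Lipschitz in $L_2$ on uniformly bounded sets.

**Lemma 1.** *A coordinatewise convex, $L$-Lipschitz function $\varphi$ on $I$ extends to $\mathbb R^d$ with the same properties. If $U$ has independent symmetric coordinates in $[-1,1]$, then $\varphi_\delta(x)=E\varphi(x+\delta U)$ also has these properties, and $\|\varphi_\delta-\varphi\|^2\le C\delta^3$.*

*Proof.* Use the extension $\varphi(\pi x)+L\sum_i|x_i-(\pi x)_i|$, where $\pi x$ is the nearest point of $I$. Averaging translates preserves both properties. For a convex $L$-Lipschitz function $g$ on $\mathbb R$, the difference $\{g(t+s)+g(t-s)\}/2-g(t)$ is nonnegative and has integral at most $Ls^2$. Averaging over one coordinate of $U$ at a time gives $0\le\varphi_\delta-\varphi\le dL\delta$ and $\int_I(\varphi_\delta-\varphi)\le dL\delta^2$. Multiply these bounds. ∎

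In particular, up to an additive constant, such a $\varphi$ is a uniform limit on $I$ of members of $2dL\,\mathcal S_1$.

### 5.2 Proof of Theorem 1

We need four further lemmas. Lemma 2 treats pairwise convex functions, Lemmas 3 and 4 treat coordinatewise convex functions, and Lemma 5 supplies the lower bounds.

**Lemma 2.** *Let $1/r$ be an integer, and let $\Gamma$ be the union of the edges of the grid of mesh $r$ in $I$. For $\varphi,\psi\in\mathcal S_2$,*

$$\|\varphi-\psi\|\le\max_\Gamma|\varphi-\psi|+Cr^2.$$

*Proof.* For a square $S$ parallel to the $(i,j)$ coordinate plane, put

$$\omega(S)=\int_S\{\partial_i^2\varphi\,\partial_j^2\varphi-(\partial_i\partial_j\varphi)^2\}\,dx_i\,dx_j.$$

The planar gradient of $\varphi$ is injective where this determinant is positive, so $\omega(S)$ is the area of the gradient image of $S$. In particular, a whole planar section of $I$ has mass at most $4$.

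We first show that, if $S$ has side $r$,

$$\max_S(\psi-\varphi)\le\max_{\partial S}(\psi-\varphi)+r\,\omega(S)^{1/2}.\tag{5.2}$$

This is the argument of Alexandrov's maximum principle (see Gutiérrez 2001). Let $b$ be the boundary maximum, and suppose that $(\psi-\varphi)(z)=b+t$ with $t>0$. Let $\lambda$ be the tangent plane of $\psi|_S$ at $z$. Since $\lambda\le\psi$, we have $\varphi-\lambda\ge-b$ on $\partial S$, whereas $(\varphi-\lambda)(z)=-b-t$. For $|p|<t/(\sqrt2r)$, the function $\varphi(y)-\lambda(y)-p\cdot(y-z)$ therefore has an interior minimum on $S$. The gradient image of $S$ thus contains a disk of area $\pi t^2/(2r^2)\ge t^2/r^2$, which proves (5.2).

Now fix $x$ in a grid cube $\prod_l[z_l,z_l+r]$. Call a segment (square) *admissible* if one (two) of the coordinates range over their intervals, and each remaining coordinate $l$ is assigned one of the values $z_l$, $z_l+r$, and $x_l$. The *order* of a segment is the number of coordinates assigned the value $x_l$. Segments of order zero lie in $\Gamma$, and $x$ lies on a segment of order $d-1$.

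Consider a segment of order $t\ge1$ in direction $i$, with coordinate $j$ assigned $x_j$. Releasing coordinate $j$ gives an admissible square that contains the segment. All four sides of this square are admissible segments of order $t-1$. Applying (5.2) $d-1$ times gives

$$(\psi-\varphi)(x)\le\max_\Gamma|\psi-\varphi|+(d-1)\,r\max_{S\text{ admissible}}\omega(S)^{1/2}.$$

There are $\binom d23^{d-2}$ rules $x\mapsto S(x)$ for forming an admissible square. Under each rule, the plane of $S(x)$ does not depend on the two released coordinates of $x$. Integrating over these first gives $\int_I\omega(S(x))\,dx\le4r^2$. The last term of the display therefore has $L_2$ norm at most $Cr^2$. Exchanging $\varphi$ and $\psi$ completes the proof. ∎

For $\varphi\in\mathcal S_1$ and a dyadic cube $Q$, let $a_i(Q)$ be the largest increase of $\partial_i\varphi$ along a segment of $Q$ parallel to $e_i$. Put

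$$a(Q)=\sum_ia_i(Q),\qquad w(Q)=r_Q^{1+d/2}a(Q),\qquad d\mu=\Delta\varphi\,dx.$$

Then $a$ is monotone under inclusion and $a\le2d$. The measure $\mu$ is nonnegative, with $\mu(3I)\le C$. Let $P_Q\varphi$ be the multi-affine interpolant of $\varphi$ at the vertices of $Q$.

**Lemma 3.** *We have $|P_Q\varphi-\varphi|\le r_Qa(Q)$ on $Q$, and $r_Q^{d-1}a(Q)\le C\mu(3Q)$. Consequently,*

$$\|P_Q\varphi-\varphi\|_{L_2(Q)}\le w(Q),\qquad\sum_{Q\in\mathcal D_j}a(Q)\le C2^{j(d-1)}.\tag{5.3}$$

*Proof.* Write $P_Q=P_1\cdots P_d$, where $P_i$ is linear interpolation in $x_i$. Each $P_i$ is a contraction in the supremum norm, and $|P_i\varphi-\varphi|\le r_Qa_i(Q)$. Telescoping gives the first claim.

For the second, rescale so that $Q=I$. Let $E_i$ be the $L_2[-1,2]$ projection onto affine functions of $x_i$. It is bounded on $L_1(3I)$, and $\|\varphi-E_i\varphi\|_{L_1(3I)}\le C\int_{3I}\partial_i^2\varphi$. By telescoping, $u=\varphi-E_1\cdots E_d\varphi$ satisfies $B:=\|u\|_{L_1(3I)}\le C\mu(3I)$. We have subtracted a multi-affine function, so $u$ is coordinatewise convex and has the same $a(I)$ as $\varphi$.

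We now use the standard local bounds for such functions (compare Ball, Kirchheim, and Kristensen 2000). Jensen's inequality in each coordinate, on the unit cube centered at $x$, gives $u(x)\le B$ for $x\in2I$. A nonnegative concave function on an interval is at most twice its mean. Applying this in each coordinate gives $B-u\le\int_{2I}(B-u)\le(2^d+1)B$ on $2I$. Hence $|u|\le2^dB$ on $2I$, and convexity bounds each $|\partial_iu|$ by $CB$ on $I$.

Finally, (5.3) follows because the triples of the cubes in $\mathcal D_j$ have bounded overlap. ∎

**Lemma 4.** *Let $\beta=\max\{2d/(d+4),\ 2(d-1)/(d+2)\}$. For every $\eta>0$, the set $T(\eta)=\{Q:w(Q)>\eta\}$ is a tree with at most $C\eta^{-\beta}$ members.*

*Proof.* The set $T=T(\eta)$ is a tree because $a$ is monotone and bounded. By (5.3),

$$|T\cap\mathcal D_j|\le\min\{2^{jd},\ C2^{j(d/2-2)}/\eta\},$$

and this level is empty once $2^{j(1+d/2)}\ge2d/\eta$. Summing geometric series proves the claim for $d\ne4$.

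Let $d=4$, so that $\beta=1$ and $w(Q)=r_Q^3a(Q)$. For $Q\in T$, let $\ell(Q)$ be the number of generations between $Q$ and its deepest descendant in $T$. Monotonicity of $a$ and Lemma 3 give

$$\mu(3Q)\ge c\,8^{\ell(Q)}\eta.\tag{5.4}$$

Call $Q\in T$ a *peak* if no cube of $T$ of the same size inside $7Q$ has a larger value of $\ell$. From any cube of $T$, move repeatedly to such a cube for as long as one exists. Each move increases $\ell$, so we reach a peak $Q$ after at most $\ell(Q)$ moves. Thus

$$|T|\le\sum_{Q\text{ peak}}(6\ell(Q)+1)^4.$$

Suppose that peaks $Q$ and $Q'$ have the same value of $\ell$, that $r_{Q'}<r_Q$, and that $3Q$ meets $3Q'$. The ancestor of $Q'$ with side $r_Q$ then belongs to $T$, lies in $7Q$, and has a larger value of $\ell$ than $Q$. This is impossible. Hence the triples of the peaks with a given value $\ell$ have bounded overlap, and by (5.4) there are at most $C8^{-\ell}/\eta$ such peaks. Summing over $\ell$ gives $|T|\le C/\eta$. ∎

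A *bump family* is a set of functions $\varphi_0+\sum_{l\le N}\theta_lb_l$, $\theta\in\{0,1\}^N$, where the $b_l$ have disjoint supports, zero integrals, and a common squared norm $\gamma$.

**Lemma 5.** *There is $c_0>0$ with the following properties.*

*i) For $0<r\le c_0$, the class $\mathcal C_d$ contains a bump family with $N\asymp r^{-d}$ and $\gamma\asymp r^{d+4}$.*

*ii) For every linear system $\mathcal A$ of size $m$ and $0<\delta\le c_0/m$, the class $\mathcal C_{\mathcal A}$ contains a bump family with $N\asymp(m\delta)^{1-d}$ and $\gamma\asymp\delta^3(m\delta)^{d-1}$.*

*Proof.* Fix a nonzero smooth function $b$ with compact support in $(-1,1)^d$ and zero integral, and let $\kappa>0$ be a small constant. For part i), take $\varphi_0=L|x|^2/4$ and $b_l=\kappa r^2b((x-z_l)/r)$, with centers $z_l$ spaced $2r$ apart.

For part ii), let $u_l$ be a leading unit eigenvector of $A_l$. A band $\{v:|v\cdot u_l|\le t\}$ covers at most a fraction $Ct$ of the unit sphere. Some unit vector $v$ therefore has $|v\cdot u_l|\ge c/m$ for all $l$, and so

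$$v^TA_lv\ge cm^{-2}\operatorname{tr}A_l,\qquad l=1,\dots,m.\tag{5.5}$$

Use orthonormal coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$, with origin at the center of $I$ and $s$ measured along $v$. Take

$$\varphi_0=\frac L2(\delta^2+s^2)^{1/2},\qquad b_l=\kappa\delta\,b\Big(\frac s\delta,\frac{y-y_l}{m\delta}\Big),$$

with the $y_l$ spaced $2m\delta$ apart and all supports inside $I$. This gives the stated $N$ and $\gamma$.

The function $\varphi_0$ is convex, and $D^2\varphi_0\succeq L(6\delta)^{-1}vv^T$ where $|s|\le\delta$. For any vector $u$,

$$|u^TD^2b_l\,u|\le C\kappa\delta^{-1}\{(u\cdot v)^2+m^{-2}|u|^2\}.$$

For a matrix $A$ of the system, its spectral decomposition and (5.5) give $|\operatorname{tr}(AD^2b_l)|\le C\kappa\delta^{-1}v^TAv$. Thus (2.1) holds throughout the family if $\kappa$ is small. The bumps and their gradients are at most $C\kappa$, so the size and Lipschitz bounds hold as well. ∎

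*Proof of Theorem 1.* We proceed in four steps.

**1. Lower bounds.** By the Varshamov–Gilbert lemma (Tsybakov 2009, Lemma 2.9), a bump family with $N\ge8$ has at least $2^{N/8}$ members at mutual squared distance at least $N\gamma/8$. Lemma 5 i) with $r^4\asymp\epsilon^2$ gives $H(\epsilon,\mathcal C_d)\ge c\epsilon^{-d/2}$. Lemma 5 ii), applied to the coordinate system with $\delta^3\asymp\epsilon^2$, gives $H(\epsilon,\mathcal C_1)\ge c\epsilon^{-2(d-1)/3}$. The classes are nested, so it remains to bound the entropies of $\mathcal B_1$ and $\mathcal B_2$ from above.

**2. Reduction to $\mathcal S_k$.** Suppose that $H(\epsilon,\mathcal S_k)\le C\epsilon^{-\alpha}$ for all $\epsilon>0$. We show that the same holds for $\mathcal B_k$, by a decomposition of the kind used by Guntuboyina and Sen (2013).

Split each interval $[2^{-j-1},2^{-j}]$, $j\ge1$, and its reflection about $1/2$ into three equal parts. The sevenfold dilate of each part lies in $[0,1]$. Products of these parts form rectangles $V$ that tile the interior of $I$, and $\sum_V|V|^t<\infty$ for every $t>0$.

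Map $V$ onto $I$ by translating and scaling each coordinate. A member of $\mathcal B_k$ becomes a $k$-wise convex function on $7I$ that is bounded by $dL$, and hence is $2dL$-Lipschitz on $5I$. By mollification, it is a uniform limit on $I$ of members of $2dL\,\mathcal S_k$. Cover these rescaled functions with accuracy $\epsilon|V|^{-1/4}$. For all but finitely many $V$, the zero function suffices. The total squared error is at most $\epsilon^2\sum|V|^{1/2}$, and the total log-cardinality is at most $C\epsilon^{-\alpha}\sum|V|^{\alpha/4}$, as required.

**3. The class $\mathcal S_2$.** Convex $1$-Lipschitz functions on $[0,1]$ that are bounded by $1$ can be covered by $\exp(Ct^{-1/2})$ supremum-norm balls of radius $t$ (Bronshtein 1976). Apply this with $t=r^2$ on each of the $d(1+1/r)^{d-1}$ lines that make up $\Gamma$. This splits $\mathcal S_2$ into $\exp(Cr^{-d})$ parts. By Lemma 2, each part has $L_2$ diameter at most $Cr^2$. Hence $H(\epsilon,\mathcal S_2)\le C\epsilon^{-d/2}$.

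**4. The class $\mathcal S_1$.** We use adaptive partitioning and tree coding, following Birman and Solomyak (1967) and Cohen et al. (2001). Fix $\eta\le1$, and let $\bar T$ consist of $I$ and all children of members of $T(\eta)$. The cubes of $\bar T\setminus T(\eta)$ tile $I$, and Lemma 4 gives $|\bar T|\le C\eta^{-\beta}$.

For $Q\in\bar T$, round the values of $\varphi$ at the vertices of $Q$ down to multiples of $\eta r_Q^{-d/2}$. Let $q_Q$ be the multi-affine interpolant of the rounded values. By Lemma 3,

$$|\varphi-q_Q|\le r_Q^{-d/2}\{w(Q)+\eta\}\quad\text{on }Q.\tag{5.6}$$

On each cube of the tiling, the $L_2$ error is at most $2\eta$. The total error is therefore at most $C\eta^{1-\beta/2}$.

It remains to count the bits that describe this approximation. The shape of the tree takes $|\bar T|$ bits, and $q_I$ takes $C\log(2/\eta)$ bits. Let $Q\in T(\eta)$. By (5.6), each rounded vertex value of a child of $Q$ lies within $Cw(Q)/\eta$ of the child's rounding units from the corresponding value of $q_Q$. Given $q_Q$, a prefix code for integers specifies all these values with $C\log(2w(Q)/\eta)$ bits. By Lemma 4,

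$$\sum_{Q\in T(\eta)}\log\frac{2w(Q)}\eta\le C\sum_{l\ge0}|T(2^l\eta)|\le C\eta^{-\beta}.$$

Thus $H(C\eta^{1-\beta/2},\mathcal S_1)\le C\eta^{-\beta}$. Since $2\beta/(2-\beta)=\max\{d/2,2(d-1)/3\}$, the proof is complete. ∎

### 5.3 Proof of Theorem 2

Suppose that a class of densities has a set of $N$ centers such that every member is within Kullback–Leibler divergence $\epsilon^2$ of some center. Then its minimax Kullback–Leibler risk, and hence its squared Hellinger risk, is at most $\epsilon^2+n^{-1}\log N$ (Yang and Barron 1999). Taking the centers in the class and using (5.1), we obtain

$$R_n(\mathcal C)\le C\{\epsilon^2+n^{-1}H(\epsilon,\mathcal C)\}\tag{5.7}$$

for each of our classes. Theorem 1 now gives the upper bounds.

For the lower bounds, take the Varshamov–Gilbert subset of a bump family and normalize its members to densities. Differences of members have zero integral. By (5.1), all mutual squared Hellinger distances and Kullback–Leibler divergences are therefore of order $N\gamma$. If $N$ exceeds a large constant and $n\gamma$ is below a small constant, Fano's inequality (Tsybakov 2009, Theorem 2.5) gives

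$$R_n\ge cN\gamma.\tag{5.8}$$

Lemma 5 i), with $r$ a small multiple of $n^{-1/(d+4)}$, yields $R_n(\mathcal C_d)\ge cn^{-4/(d+4)}$. Lemma 5 ii) for the coordinate system, with $\delta$ a small multiple of $n^{-1/(d+2)}$, yields $R_n(\mathcal C_1)\ge cn^{-3/(d+2)}$. ∎

### 5.4 Proof of Theorem 3

**Part i).** The first term follows from $\mathcal C_d\subset\mathcal C_{\mathcal A}$. If $m^3>n$, the second term is at most $n^{-1}$, and nothing more is needed. Otherwise, take $\delta=c_1(nm^{d-1})^{-1/(d+2)}$ in Lemma 5 ii). Then $m\delta\le c_1$ and $n\gamma\asymp c_1^{d+2}$. For small $c_1$, (5.8) applies and gives $R_n(\mathcal C_{\mathcal A})\ge c\delta^3$.

**Part ii).** Put $\epsilon=n^{-2/(d+4)}$ and $\delta=\epsilon^{2/3}$. Let $M$ be the smallest even integer that is at least $\delta^{-1/2}$. Let $\mathcal A_n$ require convexity along the directions

$$\cos(\pi l/M)\,e_i+\sin(\pi l/M)\,e_j,\qquad 0\le l<M,\quad i<j.$$

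This system has the stated size and includes the coordinate inequalities.

For $\varphi\in\mathcal C_{\mathcal A_n}$, form $\varphi_\delta$ as in Lemma 1, with a fixed smooth density for $U$. On $I_\delta=[\delta,1-\delta]^d$, the function $\varphi_\delta$ satisfies the same inequalities, and its Hessian has norm at most $C/\delta$. Let $\lambda_-\le\lambda_+$ be the eigenvalues of a $2\times2$ principal submatrix of this Hessian. One of the constrained directions makes an angle $\theta\le\pi/(2M)$ with the eigenline of $\lambda_-$. Hence

$$\lambda_-\ge-|\lambda_+|\tan^2\theta\ge-C/(\delta M^2)\ge-C.$$

It follows that $\varphi_\delta+C|x|^2$ is pairwise convex and uniformly bounded on $I_\delta$. By Theorem 1 ii) and Lemma 1, $\mathcal C_{\mathcal A_n}$ splits into $\exp(C\epsilon^{-d/2})$ parts of diameter at most $C\epsilon$ in $L_2(I_\delta)$.

Finally, reflect each coordinate of a point of $I\setminus I_\delta$ that lies outside $[\delta,1-\delta]$ about the nearer endpoint. This moves the point by at most $2\delta$ in each coordinate, and $I\setminus I_\delta$ has volume at most $2d\delta$. For $L$-Lipschitz $\varphi$ and $\psi$, it follows that

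$$\|\varphi-\psi\|\le2^{d/2}\|\varphi-\psi\|_{L_2(I_\delta)}+C\delta^{3/2}.$$

Thus $H(C\epsilon,\mathcal C_{\mathcal A_n})\le C\epsilon^{-d/2}$, and (5.7) completes the proof. ∎

### 5.5 Proof of Theorem 4

**1. Linearization.** The kernel satisfies

$$\int_IK_h(x,y)\,dy=1,\qquad\int_IK_h(x,y)\,dx\le2^d,\qquad K_h\le Ch^{-d}.\tag{5.9}$$

Let $\bar f=E\tilde f$, which lies between $e^{-dL}$ and $e^{dL}$, and put $\xi=(\tilde f-\bar f)/\bar f$. Then $|Y+\log\bar f+\xi|\le C\xi^2$. This follows from Taylor's formula when $|\xi|\le1/2$, and from the Lipschitz property of the truncated logarithm otherwise. Since $nh^d\asymp h^{-2}$, we have $E\xi(x)^4\le C(nh^d)^{-2}\le Ch^4$.

Everywhere on $I$, $|\log\bar f+\varphi|\le dLh$. On $[h,1-h]^d$ we have $\log\bar f=-\varphi_h+O(h^2)$, where $\varphi_h$ is as in Lemma 1 and the coordinates of $U$ have density $K$. The remaining set has volume at most $2dh$. Therefore

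$$Y=\varphi-\xi+\rho,\qquad E\|\rho\|^2\le Ch^3.$$

Let $\varphi^\circ$ be the piecewise multi-affine interpolant of $\varphi$ on $\mathcal D_J$. It belongs to $\mathcal G$. For members of $\mathcal S_1$, (5.3) gives $\sum_{Q\in\mathcal D_J}w(Q)^2\le Ch^3$. Passing to uniform limits, $\|\varphi^\circ-\varphi\|^2\le Ch^3$. With $u=\hat\varphi-\varphi^\circ$, the projection property gives

$$\|u\|^2\le\langle Y-\varphi^\circ,u\rangle\le(\|\rho\|+Ch^{3/2})\|u\|+|\langle\xi,u\rangle|.\tag{5.10}$$

**2. A maximal inequality over trees.** For bounded $g$, $\langle\xi,g\rangle$ is the centered sample mean of

$$G(y)=\int_IK_h(x,y)\,g(x)\,\bar f(x)^{-1}dx.$$

By (5.9) and the Cauchy–Schwarz inequality, $\|G\|_\infty\le C\|g\|_\infty$ and $\operatorname{Var}G(X_1)\le C\|g\|^2$.

For $Q\in\mathcal D_j$ with $j<J$, consider the functions supported on $Q$ that are multi-affine on each child of $Q$. This space has an orthonormal basis $e_{Q,\nu}$, $\nu\le4^d$, with $|e_{Q,\nu}|\le C2^{jd/2}\le C\sqrt n$. Put

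$$Z_Q=\sum_\nu|\langle\xi,e_{Q,\nu}\rangle|,\qquad W_j=\max_T\frac1{|T|}\sum_{Q\in T\cap\mathcal D_j}Z_Q,$$

where the maximum is over nonempty trees with no cube below level $j$. We bound $W_j$ by the counting argument used for greedy lattice animals (Cox et al. 1993).

For a tree with $N$ members, the sum is the largest of at most $2^{4^dN}$ variables $\langle\xi,g\rangle$, where $g=\sum\pm e_{Q,\nu}$. Each such $g$ has $\|g\|^2\le4^dN$ and $\|g\|_\infty\le C\sqrt n$. Bernstein's inequality gives

$$P\big(\langle\xi,g\rangle>tN/\sqrt n\big)\le e^{-ctN},\qquad t\ge1.$$

There are at most $2^{2^dN}$ trees with $N$ members. A union bound over trees, signs, and $N$ gives $P(W_j>t/\sqrt n)\le Ce^{-ct}$. Hence

$$EW_j\le Cn^{-1/2}.\tag{5.11}$$

**3. The stochastic term.** Let $\Pi_j$ be the orthogonal projection onto the functions, not necessarily continuous, that are multi-affine on each cube of $\mathcal D_j$. Take $\psi\in\mathcal S_1$, with its associated $a$ and $w$. For $Q\in\mathcal D_j$, (5.3) gives

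$$\|(\Pi_{j+1}-\Pi_j)\psi\|_{L_2(Q)}\le\|\psi-\Pi_j\psi\|_{L_2(Q)}\le w(Q).$$

Because $a$ is monotone, the cubes of level at most $j$ with $a(Q)>t$ form a tree $T_t$. Therefore

$$\sum_{Q\in\mathcal D_j}a(Q)Z_Q=\int_0^\infty\sum_{Q\in T_t\cap\mathcal D_j}Z_Q\,dt\le W_j\int_0^\infty|T_t|\,dt=W_j\sum_{i\le j}\sum_{Q\in\mathcal D_i}a(Q).$$

By (5.3) and $d\ge2$, the right-hand side is at most $C2^{j(d-1)}W_j$. Combining these bounds,

$$|\langle\xi,(\Pi_{j+1}-\Pi_j)\psi\rangle|\le C2^{j(d/2-2)}W_j.$$

This inequality is unaffected by adding constants to $\psi$, and it passes to uniform limits. By Lemma 1, it holds with a larger $C$ for every $\psi\in\mathcal G$, and so also for $u$.

**4. Conclusion.** Let $j_0=\lceil(d+4)^{-1}\log_2n\rceil\le J$. Since $\Pi_Ju=u$,

$$|\langle\xi,u\rangle|\le\|\Pi_{j_0}\xi\|\,\|u\|+C\sum_{j_0\le j<J}2^{j(d/2-2)}W_j.$$

The variance bound in step 2 gives $E\|\Pi_{j_0}\xi\|^2\le C2^{j_0d}/n\le Cn^{-4/(d+4)}$. Substituting in (5.10) and using (5.11), we obtain

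$$E\|\hat\varphi-\varphi\|^2\le C\Big\{n^{-3/(d+2)}+n^{-4/(d+4)}+n^{-1/2}\sum_{j_0\le j<J}2^{j(d/2-2)}\Big\}.$$

The last term is at most $Cn^{-4/(d+4)}$ for $d\le3$, $Cn^{-1/2}\log n$ for $d=4$, and $Cn^{-3/(d+2)}$ for $d\ge5$. Also, $n^{-3/(d+2)}\le n^{-4/(d+4)}$ exactly when $d\le4$. The theorem now follows from (5.1). ∎

## References

Ball, J. M., B. Kirchheim, and J. Kristensen. 2000. "Regularity of Quasiconvex Envelopes." *Calculus of Variations and Partial Differential Equations* 11: 333–59.

Birman, M. Sh., and M. Z. Solomyak. 1967. "Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$." *Mathematics of the USSR-Sbornik* 2: 295–317.

Bronshtein, E. M. 1976. "ε-Entropy of Convex Sets and Functions." *Siberian Mathematical Journal* 17: 393–98.

Chen, Y., and R. Samworth. 2013. "Smoothed Log-Concave Maximum Likelihood Estimation with Applications." *Statistica Sinica* 23: 1373–98.

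Cohen, A., W. Dahmen, I. Daubechies, and R. DeVore. 2001. "Tree Approximation and Optimal Encoding." *Applied and Computational Harmonic Analysis* 11: 192–226.

Cox, J. T., A. Gandolfi, P. S. Griffin, and H. Kesten. 1993. "Greedy Lattice Animals I: Upper Bounds." *Annals of Applied Probability* 3: 1151–69.

Cule, M., R. Samworth, and M. Stewart. 2010. "Maximum Likelihood Estimation of a Multi-Dimensional Log-Concave Density." *Journal of the Royal Statistical Society, Series B* 72: 545–607.

Dryanov, D. 2009. "Kolmogorov Entropy for Classes of Convex Functions." *Constructive Approximation* 30: 137–53.

Du, P., C. F. Parmeter, and J. S. Racine. 2022. "Shape-Constrained Kernel PDF and PMF Estimation." *Statistica Sinica*, preprint SS-2021-0112. doi:10.5705/ss.202021.0112.

Gao, F., and J. A. Wellner. 2017. "Entropy of Convex Functions on $\mathbb R^d$." *Constructive Approximation* 46: 565–92.

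Guntuboyina, A., and B. Sen. 2013. "Covering Numbers for Convex Functions." *IEEE Transactions on Information Theory* 59: 1957–65.

Gutiérrez, C. E. 2001. *The Monge–Ampère Equation*. Boston: Birkhäuser.

Ki, D., and A. Guntuboyina. 2025. "Totally Concave Regression." arXiv:2501.04360.

Kim, A. K. H., and R. J. Samworth. 2016. "Global Rates of Convergence in Log-Concave Density Estimation." *Annals of Statistics* 44: 2756–79.

Kur, G., F. Gao, A. Guntuboyina, and B. Sen. 2024. "Convex Regression in Multidimensions: Suboptimality of Least Squares Estimators." *Annals of Statistics* 52. arXiv:2006.02044.

Kur, G., and E. Putterman. 2022. "Efficient Minimax Optimal Estimators for Multivariate Convex Regression." arXiv:2205.03368.

Mammen, E., J. S. Marron, B. A. Turlach, and M. P. Wand. 2001. "A General Projection Framework for Constrained Smoothing." *Statistical Science* 16: 232–48.

Oberman, A. M. 2013. "A Numerical Method for Variational Problems with Convexity Constraints." *SIAM Journal on Scientific Computing* 35: A378–96.

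Sadhanala, V., Y.-X. Wang, A. J. Hu, and R. J. Tibshirani. 2021. "Multivariate Trend Filtering for Lattice Data." arXiv:2112.14758.

Senapati, A., and J. Blanchet. 2026. "Convex Regression at Scale: Geometry-Preserving Constraint Sparsification." arXiv:2611.01744.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. New York: Springer.

Yang, Y., and A. Barron. 1999. "Information-Theoretic Determination of Minimax Rates of Convergence." *Annals of Statistics* 27: 1564–99.
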